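# On an Implicit Method with Vanishing Parameters for Mixed Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact implicit method of Wang, Yang, and He solves a mixed monotone variational inequality in a Hilbert space $H$ using parameters $\rho_k>0$ and a relaxation factor $\gamma\in(0,2)$. Lu, Xu, and Yin proved its weak convergence for weak-to-strong continuous operators, under conditions that force $\rho_k$ to have a positive limit. We consider solvable problems with a monotone hemicontinuous operator $T:H\to H$, and summable errors. We prove weak convergence to a solution whenever $\rho_{k+1}\le(1+\tau_k)\rho_k$, with $\tau_k\ge0$ summable, and $\sum_k\rho_k^2=\infty$. Thus the parameters may tend to zero, and the last condition is necessary for convergence on all such problems. If $T$ is Lipschitz continuous and $\gamma\in[1,2)$, every positive parameter sequence in $\ell^4\setminus\ell^2$ gives weak convergence, with no relation between consecutive terms. A counterexample with $\gamma=1$ shows that the exponent $4$ cannot be increased.

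## 1. Introduction

Throughout, $H$ is a real Hilbert space. We write $D(M)$, $R(M)$, and $G(M)$ for the domain, range, and graph of a possibly multivalued operator $M$ in $H$. The operator is *monotone* if $\langle u-v,a-b\rangle\ge0$ for all $(u,a),(v,b)\in G(M)$, and *maximal monotone* if it also has no proper monotone extension. Its *resolvent* is $J_\rho^M=(I+\rho M)^{-1}$, $\rho>0$.

Let $T:H\to H$ be monotone and *hemicontinuous*, that is, weakly continuous along lines. Let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. The *mixed monotone variational inequality* (MMVI) asks for $u^*\in H$ satisfying

$$\langle Tu^*,v-u^*\rangle+\varphi(v)-\varphi(u^*)\ge0,\qquad v\in H. \tag{1.1}$$

Both $T$ and $A=\partial\varphi$ are maximal monotone, and (1.1) is equivalent to

$$0\in Tu^*+Au^*. \tag{1.2}$$

Most of our arguments apply to (1.2) for any two maximal monotone operators such that

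$$\bigcup_{\lambda>0}\lambda\big(D(T)-D(A)\big)=H. \tag{1.3}$$

This condition is automatic for the MMVI, where $D(T)=H$.

We use the following standard facts, all of which can be found in [1].

(F1) If $M$ is maximal monotone, then $J_\rho^M$ is defined on all of $H$, both $J_\rho^M$ and $I-J_\rho^M$ are nonexpansive, and $G(M)$ is sequentially closed in the weak $\times$ strong topology.

(F2) If $T$ and $A$ are maximal monotone and (1.3) holds, then $T+A$ is maximal monotone [1, Theorem 25.3].

(F3) (Opial) Let $S$ be a nonempty subset of a Hilbert space. If $\lim_k\|v^k-v\|$ exists for each $v\in S$ and all weak cluster points of $\{v^k\}$ lie in $S$, then $\{v^k\}$ converges weakly to a point of $S$.

(F4) If nonnegative sequences satisfy $f_{k+1}\le(1+\alpha_k)f_k-d_k+\beta_k$, with $\{\alpha_k\}$ and $\{\beta_k\}$ summable, then $\{f_k\}$ converges and $\sum_kd_k<\infty$.

The basic iterative method for one maximal monotone operator is the proximal point algorithm $u^{k+1}=J^M_{\rho_k}u^k$. If $M$ has a zero, it converges weakly when $\inf_k\rho_k>0$, by Rockafellar [2], and more generally when $\sum_k\rho_k^2=\infty$, by Brézis and Lions [3].

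For the two operators in (1.2), Wang, Yang, and He [4] proposed an inexact implicit method with variable parameters. Lu, Xu, and Yin [5] proved that it converges weakly when $T$ is weak-to-strong continuous, and asked whether this assumption is needed. Their parameters stay away from zero.

In Section 2 we prove a theorem of Brézis–Lions type for this method. It covers every solvable MMVI, with summable errors. Only increases of the parameters are restricted, and the positive lower bound is replaced by $\sum_k\rho_k^2=\infty$ (Theorem 2.5). For Lipschitz continuous $T$ and $\gamma\ge1$, the restriction on increases can be replaced by $\sum_k\rho_k^4<\infty$ (Theorem 2.6). Section 3 shows that both exponents are optimal. It also determines which monotone parameter sequences give convergence on every solvable MMVI.

## 2. An Inexact Implicit Method

Let $T$ and $A$ be maximal monotone, and assume that (1.2) has a solution. Fix $\gamma\in(0,2)$, parameters $\rho_k>0$, and $(u^0,b^0)\in G(T)$. The method of [4] is

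$$\begin{aligned}
&x^k=J^A_{\rho_k}(u^k-\rho_kb^k),\qquad e^k=u^k-x^k,\\
&u^{k+1}+\rho_kb^{k+1}=u^k+\rho_kb^k-\gamma e^k+\theta_k,\qquad b^{k+1}\in Tu^{k+1}.
\end{aligned} \tag{2.1}$$

For the MMVI, $b^k=Tu^k$. The vector $\theta_k$ is the error in solving the implicit equation. We assume throughout that

$$\sum_{k=0}^\infty\|\theta_k\|<\infty, \tag{2.2}$$

which follows from the accuracy criterion used in [4, 5]. Those papers also require both of the inequalities

$$\rho_{k+1}\le(1+\tau_k)\rho_k,\qquad k\ge0, \tag{2.3}$$

$$\rho_{k+1}\ge\rho_k/(1+\tau_k),\qquad k\ge0, \tag{2.4}$$

where $\tau_k\ge0$ and $\sum_k\tau_k<\infty$. Together they imply that $\rho_k$ has a finite positive limit.

If $\gamma=1$, $\theta_k=0$, and one of the operators vanishes, then (2.1) is the proximal point algorithm. In general it is a relaxed form of Douglas–Rachford splitting [6, 7].

*Remark 2.1.* For exact steps with $\gamma=1$ and a constant parameter, Svaiter [8] proved weak convergence of $\{u^k\}$ for arbitrary maximal monotone operators. Lorenz and Tran-Dinh [9] extended this to parameters with summable increments and a positive limit. Further results of this kind are in [10, 11]. Hence the question raised in [5] is essentially settled by these works, and the new case below is $\rho_k\to0$.

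Vanishing steps have been used in other splitting schemes to obtain convergence of averages [12], or convergence under strong monotonicity [13]. We do not average, and we assume no strong monotonicity, cocoercivity, or gradient structure of $T$.

Put $a^k=e^k/\rho_k-b^k$, so that

$$a^k\in Ax^k,\qquad a^k+b^k=e^k/\rho_k.$$

We call $(p,q,s)$ a *test triple* if $q\in Tp$ and $s-q\in Ap$. Thus $u^*$ solves (1.2) exactly when $(u^*,b^*,0)$ is a test triple for some $b^*$.

We first collect the basic estimates. For $s=0$, part (a) is the inequality on which the analysis in [4] rests.

**Proposition 2.2.** *Let the sequences be generated by* (2.1). *Given a test triple $(u^*,b^*,0)$, put*

$$z^k=u^k-u^*+\rho_k(b^k-b^*),\qquad g_k=\langle u^k-u^*,b^k-b^*\rangle\ge0,\qquad \kappa=\gamma(2-\gamma).$$

(a) *Every test triple $(p,q,s)$ satisfies*

$$\langle e^k,u^k-p+\rho_k(b^k-q)\rangle\ge\|e^k\|^2+\rho_k\langle u^k-p,b^k-q\rangle+\rho_k\langle s,x^k-p\rangle. \tag{2.5}$$

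(b) *We have*

$$\|z^k-\gamma e^k\|^2\le\|z^k\|^2-\kappa\|e^k\|^2-2\gamma\rho_kg_k. \tag{2.6}$$

(c) *If* (2.3) *holds, then $\sum_k|\rho_{k+1}-\rho_k|<\infty$ and $\sum_k\|e^k\|^2<\infty$. Moreover, $\{u^k\}$ and $\{\rho_kb^k\}$ are bounded, and $\|u^k-u^*\|^2+\rho_k^2\|b^k-b^*\|^2$ converges.*

*Proof.* (a) Write $e^k=\rho_k[(a^k-(s-q))+(b^k-q)+s]$. Monotonicity of $A$ gives

$$\langle e^k,x^k-p\rangle\ge\rho_k\langle b^k-q,x^k-p\rangle+\rho_k\langle s,x^k-p\rangle.$$

Add $\|e^k\|^2+\rho_k\langle e^k,b^k-q\rangle$ to both sides and use $u^k=x^k+e^k$.

(b) Expand the square and apply (a) to $(u^*,b^*,0)$.

(c) By (2.3), $\{\rho_k\}$ is bounded and the positive parts of its increments are summable. Since $\rho_k>0$, the negative parts are summable too.

The function $\rho\mapsto\|u^{k+1}-u^*+\rho(b^{k+1}-b^*)\|^2$ is a polynomial of degree at most two with nonnegative coefficients. Its value at $\rho_k$ is $\|z^k-\gamma e^k+\theta_k\|^2$. Consequently,

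$$\|z^{k+1}\|\le(1+\tau_k)\big(\|z^k-\gamma e^k\|+\|\theta_k\|\big).$$

By (b) and (F4), $\|z^k\|$ converges. Squaring now gives, for some constant $C$,

$$\|z^{k+1}\|^2\le\|z^k\|^2-\kappa\|e^k\|^2-2\gamma\rho_kg_k+C(\tau_k+\|\theta_k\|).$$

Thus $\sum_k\|e^k\|^2$ and $\sum_k\rho_kg_k$ are finite. The remaining assertions follow from

$$\|u^k-u^*\|^2+\rho_k^2\|b^k-b^*\|^2=\|z^k\|^2-2\rho_kg_k.\qquad\square$$

When $\rho_k\to0$, these estimates give no bound on $b^k$ itself, and $e^k\to0$ does not imply $a^k+b^k\to0$. The next lemma addresses the first difficulty. It uses the uniform boundedness argument familiar from proofs of sum theorems such as (F2).

**Lemma 2.3.** *Assume* (1.3). *For every $R>0$ there is $K\ge1$ such that*

$$\|b\|\le K(1+\|a+b\|)$$

*whenever $b\in Tu$, $a\in Ax$, $\|u\|\le R$, $\|x\|\le R$, and $\|u-x\|\le1/K$.*

*Proof.* Consider all $(u,b)\in G(T)$ and $(x,a)\in G(A)$ with $\|u\|,\|x\|\le R$. Given $h\in H$, write $h=\lambda(p-p')$ with $\lambda>0$, $(p,q)\in G(T)$, and $(p',q')\in G(A)$. Adding the monotonicity inequalities for $T$ and $A$ yields

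$$\langle b,p-p'\rangle\le\langle b,u-x\rangle+\langle a+b,x-p'\rangle-\langle q,u-p\rangle-\langle q',x-p'\rangle.$$

Hence

$$\langle b,h\rangle\le C_h\big(1+\|a+b\|+\|b\|\,\|u-x\|\big),$$

where $C_h$ does not depend on $u,b,x,a$. The same holds for $-h$. By the uniform boundedness principle, there is $K_0\ge1$ with

$$\|b\|\le K_0\big(1+\|a+b\|+\|b\|\,\|u-x\|\big).$$

Take $K=2K_0$. $\square$

The second difficulty is the main one. In [3] the residual is nonincreasing along the iteration, which we cannot assert for $\|e^k\|/\rho_k$. Instead, we find an index shortly before $n$ at which this quotient is small. We then compare the iterates up to index $n$ with a proximal point sequence for $T+A$.

Comparisons between discrete trajectories go back to Kobayashi [14]; see also [15]. The errors in our comparison are of order $\rho_k^2$ and are not summable, so we use it only on intervals where $\sum\rho_k^2$ is small.

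**Lemma 2.4.** *Assume* (1.3), *$\rho_k\to0$, and $\sum_k\rho_k^2=\infty$. Suppose that $\{u^k\}$ is bounded and $\sum_k\|e^k\|^2<\infty$. Let $y^k=u^k+\lambda_kb^k$, where $0\le\lambda_k\le\rho_k$. Suppose that for every $R>0$ there are a constant $C$ and a nonnegative summable sequence $\{\beta_k\}$ such that*

$$\|y^{k+1}-p\|^2\le\|y^k-\gamma e^k-p\|^2+C\rho_k^2+\beta_k \tag{2.7}$$

*for all $k$ and all $(p,q)\in G(T)$ with $\|p\|,\|q\|\le R$. Then $\rho_kb^k\to0$, and every weak cluster point of $\{u^k\}$ solves* (1.2).

*Proof.* By (F2), $M=T+A$ is maximal monotone. Write $J=J_1^M$. Lemma 2.3 gives, for all large $k$,

$$\rho_k\|b^k\|\le K(\rho_k+\|e^k\|). \tag{2.8}$$

In particular, $\rho_kb^k\to0$ and $y^k-u^k\to0$.

Fix a solution $u^*$ and put $R_0=\sup_k\|u^k-u^*\|$. Call a test triple $(p,q,s)$ *admissible* if $\|p-u^*\|\le R_0$ and $\|s\|\le R_0$. By Lemma 2.3 with $u=x=p$, there is $R$ such that $\|p\|,\|q\|\le R$ for all admissible triples. The constants $C_1,C_2,C_3$ below depend neither on the admissible triple nor on the indices.

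*Step 1: a one-step estimate.* For an admissible triple, (2.5) implies

$$\langle e^k,y^k-p\rangle\ge\rho_k\langle s,x^k-p\rangle-\rho_k\|e^k\|\big(\|b^k\|+\|q\|\big).$$

We also have $\|y^k-x^k\|\le\|e^k\|+\rho_k\|b^k\|$. By (2.8), for large $k$,

$$\langle e^k,y^k-p\rangle\ge\rho_k\langle s,y^k-p\rangle-C_1(\rho_k^2+\|e^k\|^2).$$

Expanding the square in (2.7), we obtain for large $k$

$$\|y^{k+1}-p\|^2\le\|y^k-p\|^2-2\gamma\rho_k\langle s,y^k-p\rangle+C_2\rho_k^2+\beta_k', \tag{2.9}$$

where $\{\beta_k'\}$ is nonnegative, summable, and independent of the triple.

*Step 2: an estimate of $u^m-Ju^m$.* Put $p=Ju^m$ and $s=u^m-p\in Mp$. By (F1), these belong to an admissible triple $(p,q,s)$. Since $x^m-p=s-e^m$, inequality (2.5) gives

$$\rho_m\|s\|^2\le\big\langle e^m,(1+\rho_m)s+\rho_m(b^m-q)\big\rangle.$$

The second vector in this inner product is bounded uniformly in $m$. Therefore

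$$\|u^m-Ju^m\|^2\le C_3\|e^m\|/\rho_m. \tag{2.10}$$

*Step 3: choice of a starting index.* Fix $\delta>0$. For large $n$, let $l=l(n)<n$ be the largest index with $\sum_{k=l}^{n-1}\rho_k^2\ge\delta$. Because $\sum_k\rho_k^2=\infty$, this index exists and $l(n)\to\infty$. Because $\rho_k\to0$, for large $n$ we have

$$\delta\le\sum_{k=l}^{n-1}\rho_k^2\le2\delta. \tag{2.11}$$

Let $m=m(n)$ minimize $\|e^k\|/\rho_k$ over $l\le k<n$. Then

$$\frac{\|e^m\|^2}{\rho_m^2}\le\frac1\delta\sum_{k\ge l}\|e^k\|^2\longrightarrow0\qquad(n\to\infty).$$

By (2.10), $u^{m(n)}-Ju^{m(n)}\to0$.

*Step 4: comparison.* For each large $n$, define a finite sequence, depending on $n$, by $p_m=Ju^m$, $s_m=u^m-p_m$, and

$$p_{k+1}=J^M_{\gamma\rho_k}p_k,\qquad s_{k+1}=\frac{p_k-p_{k+1}}{\gamma\rho_k},\qquad m\le k<n.$$

Then $s_k\in Mp_k$ and $\|p_{k+1}-u^*\|\le\|p_k-u^*\|$. Monotonicity of $M$ gives $\langle s_k-s_{k+1},s_{k+1}\rangle\ge0$, so $\|s_{k+1}\|\le\|s_k\|$. Hence each pair $(p_k,s_k)$ belongs to an admissible triple.

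Apply (2.9) with $(p,s)=(p_{k+1},s_{k+1})$ and use the identity

$$\|y^k-p_k\|^2=\|y^k-p_{k+1}\|^2-2\gamma\rho_k\langle s_{k+1},y^k-p_{k+1}\rangle+\gamma^2\rho_k^2\|s_{k+1}\|^2.$$

The terms of first order in $\rho_k$ cancel, leaving

$$\|y^{k+1}-p_{k+1}\|^2\le\|y^k-p_k\|^2+C_2\rho_k^2+\beta_k'.$$

Summing and using (2.11), we get

$$\|y^n-p_n\|^2\le\big(\|y^m-u^m\|+\|s_m\|\big)^2+2C_2\delta+\sum_{k\ge m}\beta_k'.$$

By Step 3, $\limsup_n\|u^n-p_n\|^2\le2C_2\delta$ and $\|s_n\|\le\|s_m\|\to0$. Since $p_n=J(p_n+s_n)$, (F1) gives

$$\|u^n-Ju^n\|\le\|u^n-p_n\|+\|p_n-Jp_n\|\le\|u^n-p_n\|+\|s_n\|.$$

Thus $\limsup_n\|u^n-Ju^n\|^2\le2C_2\delta$. The constant $C_2$ does not depend on $\delta$, so $u^n-Ju^n\to0$.

Finally, $(Ju^n,u^n-Ju^n)\in G(M)$. By (F1), every weak cluster point of $\{u^n\}$ is a zero of $M$. $\square$

We can now prove the main result.

**Theorem 2.5.** *Let $T$ and $A$ be maximal monotone, let* (1.2) *have a solution, and let $\gamma\in(0,2)$. Assume* (2.2), (2.3), *and*

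$$\sum_{k=0}^\infty\rho_k^2=\infty. \tag{2.12}$$

*If $\inf_k\rho_k=0$, assume also* (1.3). *Then the sequence $\{u^k\}$ generated by* (2.1) *converges weakly to a solution of* (1.2).

*In particular, under* (2.2), (2.3), *and* (2.12), *the method converges weakly to a solution of every solvable MMVI* (1.1) *with $T:H\to H$ monotone and hemicontinuous.*

*Proof.* By Proposition 2.2(c), $\rho_k$ converges to some $\rho\ge0$.

*Case 1: $\rho=0$.* We apply Lemma 2.4 with $y^k=u^k+\rho_kb^k$. Put

$$\hat y^k=u^{k+1}+\rho_kb^{k+1}=y^k-\gamma e^k+\theta_k.$$

Both $\{y^k\}$ and $\{\hat y^k\}$ are bounded. Let $(p,q)\in G(T)$ with $\|p\|,\|q\|\le R$. Below, $C$ denotes constants independent of $k,p,q$. First,

$$\|\hat y^k-p\|^2\le\|y^k-\gamma e^k-p\|^2+C\|\theta_k\|.$$

It remains to estimate

$$\begin{aligned}
\Delta_k&:=\|y^{k+1}-p\|^2-\|\hat y^k-p\|^2\\
&=2(\rho_{k+1}-\rho_k)\langle b^{k+1},u^{k+1}-p\rangle+(\rho_{k+1}^2-\rho_k^2)\|b^{k+1}\|^2.
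\end{aligned}$$

If $\rho_{k+1}\le\rho_k$, the last term is nonpositive, while

$$\langle b^{k+1},u^{k+1}-p\rangle\ge\langle q,u^{k+1}-p\rangle\ge-C.$$

Hence $\Delta_k\le C|\rho_{k+1}-\rho_k|$.

If $\rho_{k+1}>\rho_k$, then (2.3) gives

$$\|y^{k+1}-\hat y^k\|\le\tau_k\rho_{k+1}\|b^{k+1}\|\le C\tau_k,$$

and so $\Delta_k\le C\tau_k$.

Thus (2.7) holds with the summable sequence $\beta_k=C(\|\theta_k\|+\tau_k+|\rho_{k+1}-\rho_k|)$. By Lemma 2.4, all weak cluster points of $\{u^k\}$ are solutions, and $\rho_kb^k\to0$. Proposition 2.2(c) then shows that $\|u^k-u^*\|$ converges for every solution $u^*$. The conclusion follows from (F3).

*Case 2: $\rho>0$.* Here we follow the approach of [8, 9]. The sequence $\{(u^k,b^k)\}$ is bounded, $e^k\to0$, and $a^k+b^k\to0$. Let $(\bar u,\bar b)$ be a weak cluster point of $\{(u^k,b^k)\}$. For $(p,q)\in G(T)$ and $(p',q')\in G(A)$,

$$\langle u^k-p,b^k-q\rangle+\langle x^k-p',a^k-q'\rangle\ge0.$$

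Since $\langle u^k,b^k\rangle+\langle x^k,a^k\rangle=\langle e^k,b^k\rangle+\langle x^k,a^k+b^k\rangle\to0$, passage to the limit along a subsequence gives

$$\langle\bar u-p,\bar b-q\rangle+\langle\bar u-p',-\bar b-q'\rangle\ge0.$$

By (F1), we may choose the two pairs so that $p+q=\bar u+\bar b$ and $p'+q'=\bar u-\bar b$. The left side then equals $-\|\bar u-p\|^2-\|\bar u-p'\|^2$. Hence $p=p'=\bar u$, and $(\bar u,\bar b,0)$ is a test triple.

Now apply (F3) to $\{(u^k,b^k)\}$ in $H\times H$, with squared norm $\|u\|^2+\rho^2\|b\|^2$. The required limits exist by Proposition 2.2(c). $\square$

A weak-to-strong continuous operator on $H$ is hemicontinuous, and (2.3) together with (2.4) implies (2.12). So Theorem 2.5 contains [5, Theorem 2.3]. It also covers, for example, $\rho_k=(k+1)^{-1/2}$ and $\rho_k=((k+2)\log(k+2))^{-1/2}$.

For Lipschitz continuous operators, the parameters may also increase arbitrarily often and, when $\gamma\ge1$, by arbitrarily large factors.

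**Theorem 2.6.** *Let $T:H\to H$ be monotone and Lipschitz continuous, let $A$ be maximal monotone, and let* (1.2) *have a solution. Assume* (2.2) *and*

$$\sum_{k=0}^\infty\rho_k^2=\infty,\qquad\sum_{k=0}^\infty\rho_k^4<\infty. \tag{2.13}$$

*Suppose either that $\gamma\in[1,2)$, or that $\gamma\in(0,1)$ and $(1-\gamma)\rho_{k+1}\le\rho_k$ for all $k$. Then $\{u^k\}$ converges weakly to a solution of* (1.2).

*Proof.* Let $L$ be a Lipschitz constant of $T$. Monotonicity and (2.1) give

$$\|u^{k+1}-u^k\|\le\gamma\|e^k\|+\|\theta_k\|,\qquad\|b^{k+1}-b^k\|\le L(\gamma\|e^k\|+\|\theta_k\|). \tag{2.14}$$

Fix a solution $u^*$, and put $b^*=Tu^*$, $U_k=\|u^k-u^*\|$, and $B_k=\|b^k-b^*\|\le LU_k$. The parameters are bounded, so $\|z^k\|\le CU_k$. Expanding $\|z^k-\gamma e^k+\theta_k\|^2$ and using (2.6), we find

$$\begin{aligned}
U_{k+1}^2+2\rho_kg_{k+1}\le{}&U_k^2+2(1-\gamma)\rho_kg_k-\kappa\|e^k\|^2\\
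&+\rho_k^2(B_k^2-B_{k+1}^2)+C\|\theta_k\|(1+U_k^2).
\end{aligned}$$

By (2.14) and Young's inequality,

$$\begin{aligned}
\rho_k^2(B_k^2-B_{k+1}^2)&\le2L^2\rho_k^2U_k(\gamma\|e^k\|+\|\theta_k\|)\\
&\le\frac\kappa2\|e^k\|^2+C(\rho_k^4+\|\theta_k\|)(1+U_k^2).
\end{aligned}$$

Put $F_k=1+U_k^2+2\max\{1-\gamma,0\}\rho_kg_k$. In both cases of the hypothesis, $F_{k+1}\le1+U_{k+1}^2+2\rho_kg_{k+1}$. Consequently,

$$F_{k+1}\le\big(1+C(\rho_k^4+\|\theta_k\|)\big)F_k-\frac\kappa2\|e^k\|^2.$$

By (F4), $F_k$ converges and $\sum_k\|e^k\|^2<\infty$. In particular, $\{u^k\}$ is bounded. Since $\rho_kg_k\le L\rho_kU_k^2\to0$, the sequence $\{U_k\}$ converges.

By (2.1) and (2.14),

$$\begin{aligned}
\|u^{k+1}-(u^k-\gamma e^k)\|&\le\|\theta_k\|+\rho_k\|b^{k+1}-b^k\|\\
&\le C\big(\rho_k^2+\|e^k\|^2+\|\theta_k\|\big).
\end{aligned}$$

All the sequences involved are bounded, so (2.7) holds with $y^k=u^k$. Condition (1.3) holds because $D(T)=H$. Lemma 2.4 and (F3) complete the proof. $\square$

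For instance, if $\gamma\in[1,2)$ and $\alpha\in(1/4,1/2]$, one may choose each $\rho_k$ freely in $[(k+1)^{-1/2},(k+1)^{-\alpha}]$. The choice may depend on the previous iterates.

*Remark 2.7.* The sequence $\{(b^k,u^k)\}$ satisfies (2.1) for the operators $T^{-1}$ and $b\mapsto-A^{-1}(-b)$, with parameters $1/\rho_k$ and errors $\theta_k/\rho_k$. Hence Theorem 2.5 has a dual form that permits $\rho_k\to\infty$. Assume (2.2), (2.4), $\sum_k\rho_k^{-2}=\infty$, and $\bigcup_{\lambda>0}\lambda(R(T)+R(A))=H$. Then $\{b^k\}$ converges weakly to some $b^*$ for which $b^*\in Tu^*$ and $-b^*\in Au^*$ at a solution $u^*$.

## 3. Counterexamples

In each example below, the steps are exact, $T$ is a compact skew-adjoint linear operator, and $\varphi$ is the indicator of a closed subspace. Thus $T$ is monotone, Lipschitz continuous, and weak-to-strong continuous, as required in [5].

The first example is the classical rotation example for the proximal point algorithm. It shows that (2.12) is necessary for every $\gamma$.

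*Example 3.1.* Suppose that $\sum_k\rho_k^2<\infty$. Take $H=\mathbb R^2$, identified with $\mathbb C$, and let $Tu=iu$ and $\varphi=0$. The only solution is $0$. The iteration reads

$$(1+i\rho_k)u^{k+1}=\big(1+i(1-\gamma)\rho_k\big)u^k.$$

Hence $|u^n|^2\ge|u^0|^2\prod_{k}(1+\rho_k^2)^{-1}$. If $u^0\neq0$, the iterates stay away from the solution.

The next two examples share one construction, in which $\gamma=1$. Let $H$ be the Hilbert sum of copies of $\mathbb R^3$, indexed by $j\ge1$. On the $j$th copy put

$$T(\xi,\eta,\nu)=(-\mu_j\eta,\ \mu_j\xi-\sigma_j\nu,\ \sigma_j\eta),\qquad\sigma_j=1/j, \tag{3.1}$$

where the numbers $\mu_j\in(0,1/j]$ will be chosen later. Then $T$ is compact and skew-adjoint. Let $\varphi$ be the indicator of the subspace $V$ on which all coordinates $\nu$ vanish. The MMVI says that $u\in V$ and $P_VTu=0$, so its unique solution is $0$.

A step with parameter $\rho$ is

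$$(I+\rho T)u^+=P_Vu+\rho(I-P_V)Tu.$$

Fix one copy and omit its index. The third coordinate gives $\nu^+=-\rho\sigma(\eta^+-\eta)$. With $\chi(\rho)=\sqrt{1+\sigma^2\rho^2}$, the other two become

$$\xi^+-\xi=\rho\mu\eta^+,\qquad\chi(\rho)^2(\eta^+-\eta)=-\rho\mu\xi^+. \tag{3.2}$$

In terms of $\zeta=\xi+i\chi(\rho)\eta$, this is

$$\zeta^+=(\cos\omega)\,e^{-i\omega}\zeta,\qquad\omega=\arctan\frac{\rho\mu}{\chi(\rho)}. \tag{3.3}$$

For a given parameter sequence, the maps $\Phi_n:u^0\mapsto u^n$ are bounded and linear. If $\sup_n\|\Phi_n\|=\infty$, the uniform boundedness principle provides a starting point with an unbounded orbit. Such an orbit does not converge weakly.

*Example 3.2.* Let $\{\rho_k\}$ be any positive sequence tending to $+\infty$. We show that the $\mu_j$ can be chosen so that $\sup_n\|\Phi_n\|=\infty$.

Fix $j$. Choose $k_0$ with $\chi(\rho_k)^2\ge16j^2$ for $k\ge k_0$, and then $\mu=\mu_j>0$ with

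$$\mu\Big(j+\sum_{k<k_0}\rho_k\Big)\le\frac1{4j}.$$

Start from $(0,1,0)$ in the $j$th copy, and suppose that $|\xi_k|\le j$ for all $k$. Let $n$ be the first index with $\mu\sum_{k<n}\rho_k\ge4j$. Separate the indices $k<k_0$, the indices $k_0\le k\le n-2$, and the index $n-1$. Since $\rho/\chi(\rho)^2\le j/2$ for every $\rho>0$, we obtain

$$\mu\sum_{k<n}\frac{\rho_k}{\chi(\rho_k)^2}\le\mu\sum_{k<k_0}\rho_k+\frac{4j}{16j^2}+\frac{\mu j}2\le\frac1{2j}.$$

By (3.2), $|\eta_k-1|\le1/2$ for $k\le n$. But then

$$\xi_n=\mu\sum_{k<n}\rho_k\eta_{k+1}\ge2j,$$

a contradiction. Therefore $\sup_n\|\Phi_n\|>j$ for every $j$.

The last example shows that the exponent $4$ in (2.13) is optimal. It also shows that (2.3) cannot simply be deleted from Theorem 2.5. This contrasts with the theorem of Brézis and Lions, which needs no such condition.

*Example 3.3.* Let $\psi:(0,\infty)\to[0,\infty)$ satisfy $\psi(\rho)/\rho^4\to0$ as $\rho\to0$; for instance, $\psi(\rho)=\rho^p$ with $p>4$. We construct $\{\mu_j\}$ and $\{\rho_k\}$ such that

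$$\rho_k\to0,\qquad\sum_k\rho_k^2=\infty,\qquad\sum_k\psi(\rho_k)<\infty,\qquad\sup_n\|\Phi_n\|=\infty. \tag{3.4}$$

The parameters are arranged in finite blocks. Suppose that the first $j-1$ blocks have been chosen, and work in the $j$th copy, where $\sigma=1/j$. For a small $r\in(0,1/j]$, to be fixed below, put

$$t=\frac{\sigma^2r^2}{\chi(r)^2},\qquad n=\Big\lceil\frac{28}t\Big\rceil,\qquad\mu=\mu_j=\frac{\chi(r)}r\tan\frac\pi{2n}.$$

Then $\sigma^2r^2/2\le t\le\sigma^2r^2\le1$. Since $\tan(\pi/2n)\le2/n$, we have $\mu\le r$.

The function $\rho/\chi(\rho)$ increases continuously from $0$, so there is $r'\in(0,r)$ with $\mu r'/\chi(r')=\tan(\pi/4n)$. The inequality $\tan(x/2)\le\frac12\tan x$ on $(0,\pi/2)$ gives $\sigma^2r'^2/\chi(r')^2\le t/4$. Hence

$$\frac{\chi(r)^2}{\chi(r')^2}\ge\frac{1-t/4}{1-t}\ge1+\frac{3t}4.$$

A *cycle* consists of $n$ steps with parameter $r$, followed by $2n$ steps with parameter $r'$. By (3.3), each part makes exactly a quarter turn in its own coordinate $\zeta$. Thus a cycle sends $(\xi,\eta)=(0,1)$ to $(0,-\Lambda)$, where

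$$\Lambda=\frac{\chi(r)}{\chi(r')}\cos^n\frac\pi{2n}\,\cos^{2n}\frac\pi{4n}.$$

Using $\cos^2x\ge1-x^2$ and Bernoulli's inequality, we find

$$\Lambda^2\ge\Big(1+\frac{3t}4\Big)\Big(1-\frac{3\pi^2}{8n}\Big)\ge\Big(1+\frac{3t}4\Big)\Big(1-\frac t7\Big)\ge1+\frac t2.$$

Let the $j$th block consist of $N=\lceil2j/t\rceil$ cycles. It multiplies the length of $(0,1)$ by $\Lambda^N\ge\sqrt j$. The number of its steps is

$$3nN\le\frac{261j}{t^2}\le\frac{1044j^5}{r^4}.$$

Its contribution to $\sum_k\rho_k^2$ is at least $nr^2\ge28$, and its contribution to $\sum_k\psi(\rho_k)$ is at most

$$1044j^5\sup_{0<\rho\le r}\frac{\psi(\rho)}{\rho^4}.$$

We now fix $r$ so small that two conditions hold. First, the last expression is at most $2^{-j}$. Second, the matrix $P$ by which the earlier blocks act on $(\xi,\eta)$ in the $j$th copy satisfies $\|P-I\|\le1/2$. This is possible because $P$ is a product of finitely many steps (3.2), each of which tends to the identity as $\mu\le r\to0$.

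The starting vector $P^{-1}(0,1)$ has norm at most $2$, and its image at the end of the $j$th block has norm at least $\sqrt j$. This proves (3.4).

Combining Theorem 2.5 with Examples 3.1 and 3.2, we can describe exactly when one of the two restrictions (2.3) and (2.4) is enough.

**Corollary 3.4.** *Let $\{\rho_k\}$ be a positive sequence satisfying at least one of* (2.3) *and* (2.4), *as every monotone positive sequence does. The following are equivalent.*

(i) *$\sup_k\rho_k<\infty$ and $\sum_k\rho_k^2=\infty$.*

(ii) *For every real Hilbert space $H$, every solvable MMVI with $T:H\to H$ monotone and hemicontinuous, every $\gamma\in(0,2)$, every starting point, and all summable errors, the method converges weakly to a solution.*

(iii) *The conclusion of* (ii) *holds whenever the steps are exact, $\gamma=1$, $T$ is compact, linear, and skew-adjoint, and $\varphi$ is the indicator of a closed subspace.*

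*Proof.* Assume (i). If (2.3) holds, Theorem 2.5 gives (ii). If (2.4) holds, then $\inf_k\rho_k>0$ and the negative parts of the increments are summable. Boundedness makes the positive parts summable too. Hence (2.3) holds with another summable sequence, and Theorem 2.5 applies again.

Clearly (ii) implies (iii).

Assume (iii). Example 3.1 gives $\sum_k\rho_k^2=\infty$. Under (2.3), boundedness is automatic. Under (2.4), the sequence $\rho_k\prod_{l<k}(1+\tau_l)$ is nondecreasing. So an unbounded $\{\rho_k\}$ would tend to $+\infty$, which Example 3.2 excludes. $\square$

In particular, the parameters $\rho_k=(k+1)^{-\alpha}$, $\alpha\in\mathbb R$, give convergence on every solvable MMVI exactly when $0\le\alpha\le1/2$.

*Remark 3.5.* Weak convergence cannot be replaced by norm convergence in Theorems 2.5 and 2.6, since the case $T=0$, $\gamma=1$ includes Güler's counterexample for the proximal point algorithm [16]. For multivalued $T$ and $\rho_k\to0$, we do not know whether (1.3) can be weakened to maximal monotonicity of $T+A$. This question does not affect the MMVI (1.1).
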